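# On the Equivalence of Causal Graphs with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several environments can refute a causal graph, but some graphs cannot be told apart. For fully observed systems it is known which ones. A graph with hidden confounders also implies equations that are not conditional independences, such as the Verma constraint. Determining when two such graphs imply the same equations is the problem of nested Markov equivalence, which has been open even for a single environment.

We solve this problem for discrete variables, on graphs of any size and for any list of intervention targets. After a standard normalization, two graphs are equivalent if and only if one can be turned into the other by exchanging $a\to b$ and $a\leftrightarrow b$, one edge at a time, subject to an explicit graphical test. A deterministic polynomial-time algorithm finds such a sequence or establishes that none exists. This determines which structural differences the Interventional Kullback-Leibler divergence can detect once it is extended to hidden confounding.

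## 1 Introduction

A causal graph is tested through the constraints it places on observational and interventional distributions. Wildberger et al. (2023) measure violations of these constraints by the Interventional Kullback-Leibler (IKL) divergence, and give a sufficient condition under which zero divergence certifies a model. They assume that hidden confounders are constant within each environment. This lets them use the classical description of equivalent DAGs by skeletons and v-structures.

Without that assumption, no comparable description has been available. Hidden variables produce equality constraints beyond conditional independence (Robins, 1986; Verma and Pearl, 1990). For discrete variables, the *nested Markov model* collects all of them (Evans, 2018). These constraints can separate graphs that no conditional independence test separates, but it has not been known in general which graphs remain indistinguishable.

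We answer this question. The difficulty is that nested constraints involve reweighting by quantities that depend on the graph, so the orientation of one edge can affect a constraint far downstream. We show that, after suitable exchanges, two equivalent graphs agree on the causal mechanism of a common sink. The sink can then be removed, provided that we treat its confounded neighbors as the targets of a further intervention. Interventions therefore enter the proof even in the observational case.

Section 2 sets up the models. Section 3 reviews earlier work and states the results, first for a graph and its subgraph and then in general. Section 4 discusses uses and limitations, and Appendix A contains the proofs. Our contributions are:

- A necessary and sufficient graphical condition for nested Markov equivalence, with or without interventions (Theorem 13).
- A deterministic polynomial-time algorithm that decides equivalence (Theorem 13).
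- An exact description of what the IKL divergence can distinguish, including the environments needed to separate a DAG from every confounded rival (Corollaries 19 and 20).

## 2 Problem Setting and Preliminaries

Each variable $X_v$, $v\in V=[d]$, has a finite state space with at least two elements. Distributions are strictly positive and are written as densities relative to the uniform distribution. The operator $E_M$ averages uniformly over the coordinates in $M$. **Equalities between models or kernels are always meant for all finite state spaces.**

### 2.1 Causal Terminology

A *graph* $G$ has directed edges, which form no directed cycle, and bidirected edges, whose endpoints are *siblings*. A pair joined by both kinds of edge is a *bow*. The *skeleton* is the set of adjacent pairs.

For $C\subseteq V$, let $G[C]$ be the induced subgraph and $\mathrm{pa}(C)$ the set of vertices with a child in $C$. A *sink* of $C$ is a member with no child in $C$. The set $C$ is *ancestral* if $\mathrm{pa}(C)\subseteq C$. It is *connected* if it is nonempty and connected by the **bidirected** edges of $G[C]$. Its maximal connected subsets are its *districts*.

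**Definition 1 (Latent model).** A latent model $\theta$ on $G$ has an independent finite latent variable on each bidirected edge and a positive mechanism $p_v(x_v\mid x_{\mathrm{pa}(v)},u_v)$ at each vertex. Here $u_v$ lists the latent variables at $v$. The observed distribution is $P_\theta=\mathbb E_u\prod_vp_v$, and $M(G)$ is the set of these distributions.

**Definition 2 (Nested Markov model).** A set is *reachable* if it arises from $V$ by repeatedly deleting a sink or a district of the current set. We write $P\in N(G)$ if there are positive functions $q_R$ of $x_{R\cup\mathrm{pa}(R)}$, one for each reachable $R$, such that $q_V=P$, $q_\emptyset=1$, and
$$q_R=\prod_{D\text{ district of }R}q_D,\qquad E_vq_R=q_{R\setminus v}\quad\text{for each sink }v\text{ of }R.$$

The *kernels* $q_R=q_R^G(P)$ have the following standard properties (Tian and Pearl, 2002; Richardson et al., 2023).

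- **(K1)** For a district $D$ of a topologically ordered $R$, we have $q_D=\prod_{v\in D}q_{R_{\le v}}/q_{R_{<v}}$. Thus the kernels are rational functions of $P$.
- **(K2)** $P_\theta\in N(G)$, with $q_R=\mathbb E_u\prod_{v\in R}p_v$.
- **(K3)** If $K\subseteq K^+$, then sets reachable in $K^+$ are reachable in $K$, and their kernels agree on $N(K)\subseteq N(K^+)$.
- **(K4)** For ancestral $W$, marginalization maps $N(G)$ to $N(G[W])$ and preserves the kernels of subsets of $W$. Adding independent uniform variables maps $N(G[W])$ into $N(G)$.

**Definition 3 (Carriers).** A connected set $C$ *carries* $A$ if
$$\{\text{sinks of }C\}\subseteq A\subseteq C\cup\mathrm{pa}(C).$$
Let $\mathcal S(G)$ be the family of sets that have a carrier. A pair in $\mathcal S(G)$ is *dense*.

These are the parametrizable sets of Evans (2018). Our proofs use the following published result.

**Fact 4 (Evans, 2018; Evans and Richardson, 2019).** The Zariski closure of $M(G)$ is irreducible and has dimension $\sum_{A\in\mathcal S(G)}\prod_{a\in A}(|\mathcal X_a|-1)$, where $\mathcal X_a$ is the state space of $X_a$. The positive distributions in this closure are exactly $N(G)$.

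Irreducible varieties of equal dimension coincide when one contains the other. Hence
$$K\subseteq K^+,\quad\mathcal S(K)=\mathcal S(K^+)\quad\Longrightarrow\quad N(K)=N(K^+).\tag{1}$$

### 2.2 Multi-environment learning

**Assumption 5 (Environments).** There is a finite set $\mathcal E$ of environments with targets $\mathcal I=(I_e)_{e\in\mathcal E}$, including a reference environment with $I_0=\emptyset$. Each $P^e$ comes from a latent model $\theta^e$ that differs from $\theta^0$ only in mechanisms of vertices in $I_e$.

**Definition 6 (Equivalence and IKL divergence).** Let $N_{\mathcal I}(G)$ consist of the families $(Q^e)$ in $N(G)$ such that $q_R(Q^e)=q_R(Q^0)$ for every reachable $R$ disjoint from $I_e$. We call $(G,\mathcal I)$ and $(H,\mathcal J)$ *equivalent* if $N_{\mathcal I}(G)=N_{\mathcal J}(H)$. Define
$$D_{\rm IKL}\big((P^e)\,\|\,G,\mathcal I\big)=\inf_{(Q^e)\in N_{\mathcal I}(G)}\frac1{|\mathcal E|}\sum_eD_{\rm KL}(P^e\,\|\,Q^e).$$

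With $\mathcal E=\{0\}$, equivalence is nested Markov equivalence. For a DAG, the chain rule shows that the displayed quantity is the divergence of Wildberger et al. (2023), minimized over the model distribution.

## 3 Equivalence under Hidden Confounding

### 3.1 Related Work

Equivalent DAGs were characterized by Verma and Pearl (1990), and Chickering (1995) connected them by covered edge reversals. For maximal ancestral graphs there are polynomial-time tests (Ali et al., 2009; Hu and Evans, 2020) and characterizations by single edge replacements (Zhang and Spirtes, 2005; Tian, 2005). Interventional versions include Hauser and Bühlmann (2012) and Kocaoglu et al. (2019). These results concern conditional independences and invariances of conditional distributions. Our exchanges have the same form as those of Zhang, Spirtes and Tian, but must preserve all nested constraints.

For nested models, Shpitser et al. (2014) studied the classes on four variables. Shpitser et al. (2018) showed that every graph is equivalent to its *maximal arid projection*. We use that projection, although different projections can still be equivalent. For linear models, Nowzohour et al. (2017) give separate necessary and sufficient conditions, and van Ommen (2024) gives a randomized algebraic test. We know of no earlier general characterization or polynomial-time test for nested Markov equivalence.

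Our parity constructions adapt those of Shpitser and Pearl (2006) and Evans (2021). Matching two graphs one sink at a time goes back to Chickering (2002).

### 3.2 Equivalence for a graph and its subgraph

**Lemma 7.**

(a) Every $A\in\mathcal S(G)$ has a largest carrier $C_A$. It is reachable, and it lies in every reachable set that contains a carrier of $A$.

(b) We can test $A\in\mathcal S(G)$ and compute $C_A$ in polynomial time.

(c) For $\pm1$-valued variables, nonempty $A$ and small $\eta\ne0$, we have $1+\eta\prod_{a\in A}x_a\in N(G)$ if and only if $A\in\mathcal S(G)$. In particular, $N(G)$ determines $\mathcal S(G)$.

Write $\langle v\rangle=C_{\{v\}}$ for the largest connected set whose only sink is $v$.

**Definition 8.** A graph is *arid* if $\langle v\rangle=\{v\}$ for all $v$, and *maximal* if every dense pair is adjacent. A set $F$ is *closed* if $\langle v\rangle\cap F\ne\emptyset$ implies $v\in F$. A graph is *$\mathcal I$-maximal* if it is maximal and every $I_e$ is closed.

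An arid graph has no bows, and all its vertex sets are closed. Every singleton is reachable, so the kernel $q_v$, which represents $P(x_v\mid\mathrm{do}(x_{\mathrm{pa}(v)}))$, is defined for every $v$.

The next lemma reduces the hypothesis of (1) to a condition on pairs.

**Lemma 9.** Let $K\subseteq K^+$, let $U$ be ancestral in $K^+$, and let all additional edges lie inside $U$. Suppose that

(i) every pair in $U$ that is dense in $K^+$ is adjacent in $K$;

(ii) if $t\notin U$ has a sibling in $\langle v\rangle_{K^+}$, where $v\in U$, then $t\leftrightarrow v$.

Then $\mathcal S(K)=\mathcal S(K^+)$. If $K$ is arid, then also $\langle t\rangle_{K^+}=\{t\}$ for all $t\notin U$.

To normalize a graph $G$, add $a\to b$ whenever $a\in\mathrm{pa}(\langle b\rangle)$. Then add $a\leftrightarrow b$ for each dense pair of $G$ that is still nonadjacent, and call the result $\widehat G$. Deleting the bidirected edge of every bow of $\widehat G$ gives the *projection* $G^\dagger$ of Shpitser et al. (2018). Put $I_e^\dagger=\{v:\langle v\rangle_G\cap I_e\ne\emptyset\}$.

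**Lemma 10.** If $K^+$ is $\mathcal I$-maximal and $K\subseteq K^+$ has the same skeleton, then $K$ is $\mathcal I$-maximal and $N_{\mathcal I}(K)=N_{\mathcal I}(K^+)$.

**Lemma 11.** The graph $\widehat G$ is $\mathcal I^\dagger$-maximal and has the same sets $\langle v\rangle$ as $G$. The graph $G^\dagger$ is arid and maximal, and $(G^\dagger,\mathcal I^\dagger)$ is equivalent to $(G,\mathcal I)$. Equivalent pairs have the same projected skeleton and the same projected targets.

### 3.3 Equivalence in the general case

By Lemma 11, it suffices to compare bow-free $\mathcal I$-maximal graphs with common targets.

**Definition 12 (Legal exchange).** An *exchange* replaces $a\to b$ by $a\leftrightarrow b$, or conversely. It is *legal* if the graph containing both edges is acyclic and $\mathcal I$-maximal.

**Theorem 13.** For bow-free $\mathcal I$-maximal graphs $G$ and $H$, the following are equivalent.

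1. $N_{\mathcal I}(G)=N_{\mathcal I}(H)$.
2. A sequence of legal exchanges turns $G$ into $H$.
3. For all finite state spaces, the families $(P^e)$ generated under Assumption 5 by $G$ and by $H$ satisfy the same polynomial equations.

When these hold, $O(d^4)$ exchanges suffice. Equivalence of arbitrary pairs $(G,\mathcal I)$ and $(H,\mathcal J)$ is decidable in deterministic polynomial time.

**Example 14 (The Verma constraint).** Take $\mathcal E=\{0\}$ and the graph
$$1\to2\to3\to4,\qquad1\to3,\qquad2\leftrightarrow4.$$
It implies no conditional independence, but $\sum_{x_2}P(x_2\mid x_1)P(x_4\mid x_1,x_2,x_3)$ does not depend on $x_1$. An exchange is legal when the doubled edge creates no cycle and does not make $\{1,4\}$ dense. This allows us to make $1\to2$ or $1\to3$ bidirected, but not both, and allows nothing else. The class therefore contains exactly three bow-free maximal graphs.

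Reversing $2\to3$ gives a graph outside this class with the same family $\mathcal S$. So $\mathcal S$ alone does not characterize equivalence.

We prove the theorem by analyzing a matching procedure. It maintains arid maximal graphs $G,H$ with the same skeleton and a set $U$ that is ancestral in both. The graphs agree on all edges with an endpoint outside $U$. The *guarded sets* are
$$I_e\cap U\quad(e\in\mathcal E),\qquad\mathrm{sib}(t)\cap U\quad(t\notin U).$$
For a replacement of edges inside $U$, let $K^+$ be the graph containing both the old and the new edges. The replacement is *admissible* if $K^+[U]$ is maximal and every guarded set is closed in $K^+[U]$.

**Matching procedure.** Project both inputs, and reject if the skeletons or targets differ. Set $U=V$ and repeat the following until $U$ is empty.

1. Choose a sink $w$ of $U$ in $H$. In $G$, replace all edges $w\to b$ with $b\in U$ by $w\leftrightarrow b$.
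2. Apply these rules as long as possible, giving priority to (a).
   - (a) If $p$ is a parent of $w$ in only one graph, replace $p\leftrightarrow w$ by $p\to w$ in the other.
   - (b) If replacing some $s\leftrightarrow w$ in $G[U]$ by $s\to w$ is admissible, do so.
3. Remove $w$ from $U$.

Reject if a replacement in step 1 or 2(a) is not admissible. After every replacement, project the altered graph again. Accept when $U$ is empty.

**Lemma 15.** An admissible replacement followed by projection is a sequence of legal exchanges. It changes only edges inside $U$ and preserves the function $q_t$ for every $t\notin U$.

Equivalent graphs can identify a mechanism by different formulas. The next lemma shows what follows when the formulas agree.

**Lemma 16.** Let $G,H$ be arid and maximal with $N(G)=N(H)$. Suppose that $t$ is a sink of both, has the same sibling set $S$ in both, and satisfies $q_t^G=q_t^H$. Let two latent models on $G[V\setminus t]$ differ only in the mechanism of one $s\in S$. Then their distributions have the same kernel $q_v^H$ for every $v\notin S\cup\{t\}$.

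The induction hypothesis for the procedure is
$$N_{\mathcal I}(G)=N_{\mathcal I}(H),\qquad q_t^G=q_t^H\quad\text{for all }t\notin U.\tag{2}$$

**Lemma 17.** Under (2), the replacements in steps 1 and 2(a) are admissible.

**Lemma 18.** If (2) holds when step 2 ends, then $q_w^G=q_w^H$.

*Proof sketch of Theorem 13.* Legal exchanges preserve the model by Lemma 10. Conversely, Lemmas 15, 17 and 18 maintain (2) and rule out rejection, so the procedure makes equivalent graphs identical. ∎

### 3.4 Structural differences in the IKL divergence

**Corollary 19.** Two pairs $(G,\mathcal I)$ and $(H,\mathcal J)$ have the same IKL divergence on all data if and only if the procedure accepts. If it rejects, then for suitable observed and latent state spaces, almost every choice of mechanisms for one pair generates data on which the other has positive divergence.

**Corollary 20.** Let $G$ be a DAG. Then $(G,\mathcal I)$ is equivalent to no pair $(H,\mathcal J)$ with $H\ne G$ if and only if, for every edge $a\to b$ with $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$, some environment targets $a$ but not $b$.

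**Example 21.** Take $a\to b\to c$ and $a\leftrightarrow c$, with one intervention on $\{a,b\}$. This graph forces no conditional distribution to be invariant. Nevertheless it admits no legal exchange. Adding $c\to a$ creates a cycle, and adding any other edge puts a target into $\langle c\rangle$. It is therefore the only bow-free $\mathcal I$-maximal graph in its class.

## 4 Discussion

**Score-based discovery.** Any score that depends on a graph only through its nested model is constant along legal exchanges. Theorem 13 allows a search method to recognize duplicate candidates and to explore a whole class. It also allows a learned graph to be evaluated up to equivalence.

**Choosing environments.** Targets enter Definition 12 only through closedness. An additional environment blocks an exchange exactly when, in the graph with the doubled edge, it targets a member of some $\langle v\rangle$ without targeting $v$. This can be checked on the candidate graph before collecting data.

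**Scope.** The theorem concerns equality constraints. Equivalent graphs may still imply different inequalities, such as the instrumental inequality. We require equality for all finite state spaces and do not prove that equality for binary variables suffices. We also do not treat continuous variables or strict inclusion between models.

## Appendix A. Full proofs

### A.1 Proof of Lemma 7

Let $\Lambda_A$ be the span of the products $\prod_{a\in A}f_a(x_a)$ with $E_af_a=0$. These spaces decompose all functions orthogonally. Write $[g]_A$ for the component of $g$ in $\Lambda_A$.

For a latent model $\theta$ and functions $\psi_y(x_y,x_{\mathrm{pa}(y)},u_y)$, $y\in D$, with $E_y\psi_y=0$, put
$$\theta[\psi]=\mathbb E_u\prod_{y\in D}\psi_y\prod_{y\notin D}p_y.$$

**Lemma 22 (Perturbations).**

(a) If $D$ is connected, then $P_\theta\pm\eta\,\theta[\psi]\in M(G)$ for small $\eta$. The two latent models can be chosen to differ only at any one prescribed vertex of $D$. If $|D|\ge2$, they leave every $\mathbb E_up_y$ unchanged.

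(b) If $D$ carries $A$ and $E_af_a=0$ for all $a\in A$, there are such functions $\psi_y$, not involving latent variables, with $\prod_{y\in D}\psi_y=\prod_{a\in A}f_a$.

*Proof.* (a) Attach an additional independent uniform sign to each edge of a bidirected spanning tree of $D$. Replace $p_y$ by $p_y+\eta_y\psi_y\xi_y$, where $\xi_y$ is the product of the new signs at $y$. This is a positive mechanism for small $\eta_y$.

Expand the product of the mechanisms and average over the signs. A term survives only if each tree edge has both or neither of its endpoints perturbed. The result is $P_\theta+(\prod_y\eta_y)\theta[\psi]$, and negating one $\eta_y$ reverses the perturbation. If $|D|\ge2$, every $\xi_y$ has mean zero.

(b) For $y\in D\setminus A$, choose a nowhere vanishing $f_y$ with mean zero. Start with $\psi_y=f_y$. Each $y\in D\setminus A$ contributes a factor $1/f_y$ to one of its children in $D$. Each $a\in A\setminus D$ contributes $f_a$ to one of its children in $D$. ∎

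For $v\in A$, *pruning towards $(A,v)$* means repeatedly deleting a sink outside $A$ or a district not containing $v$. It ends with a connected set that contains $v$ and has all its sinks in $A$.

*Proof of Lemma 7.* Let $C,C'$ carry $A$. A sink of $C\cup C'$ lies in $A$ and has no child in either set, so it lies in both. Thus the union is connected and carries $A$, and $C_A$ exists.

Pruning $V$ towards $(A,v)$ deletes no vertex of a carrier containing $v$. For $v\in A\cap C_A$ it therefore ends at $C_A$. This proves reachability, and trying each $v\in A$ proves (b).

Now consider a set containing $C_A$ and a deletion that spares a carrier $C$. A deleted district misses $C_A$, because $C_A$ is connected and contains $C$. A deleted sink in $C_A\setminus C$ would lie in $A$ and hence have a child in $C$, which is impossible. Induction completes (a).

In (c), sufficiency is Lemma 22 with all base mechanisms equal to $1$. Conversely, let $P=1+\eta\prod_Ax_a\in N(G)$. We shrink $R=V$ while keeping $q_R=P$. Deleting a sink outside $A$ preserves this equality. If all sinks lie in $A$, averaging over the last vertex of $R$ gives $1$. By (K1) the district of that vertex has kernel $P$, and we pass to it. The process ends at a connected $R$ with sinks in $A$. Since $q_R=P$, we have $A\subseteq R\cup\mathrm{pa}(R)$. ∎

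### A.2 Proof of Lemma 9

Put $Z(v)=\langle v\rangle_{K^+}\subseteq U$ for $v\in U$, and $Z(t)=\{t\}$ for $t\notin U$. For $a\ne b$ we have three facts.

(α) *If $a\in Z(b)$, then $Z(a)\subseteq Z(b)$, and $K$ contains $a\to b$ or $a\leftrightarrow b$.* The union $Z(a)\cup Z(b)$ is connected with only sink $b$. Also $Z(b)$ carries $\{a,b\}$, so the pair is adjacent. Acyclicity excludes $b\to a$.

(β) *If $a\notin Z(b)$ has a $K^+$-child in $Z(b)$, then $K$ contains $a\to b$.* This is immediate for $b\notin U$. Otherwise the pair is dense and hence adjacent. The edge $b\to a$ would create a cycle, and $a\leftrightarrow b$ would put $a$ in $Z(b)$.

(γ) *If $a\notin Z(b)$, $b\notin Z(a)$, and $Z(a)\cup Z(b)$ is connected in $K^+$, then $K$ contains $a\leftrightarrow b$.* For $a,b\in U$ the pair is dense and hence adjacent, and a directed edge would put its tail in the $Z$-set of its head. If exactly one of them lies in $U$, use (ii). The remaining case is immediate.

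Let $C$ be the largest $K^+$-carrier of $A$. It contains $Z(b)$ for each $b\in C$. Let $B$ consist of the members of $C$ that lie in no other member's $Z$-set. By (α) and acyclicity, $C=\bigcup_{b\in B}Z(b)$. Put
$$C'=B\cup\{a\in A:a\text{ has a }K\text{-sibling in }B\}.$$
By (γ), $C'$ is connected in $K$. Each $b\in B\setminus A$ has a $K^+$-child in some $Z(b')$ with $b'\in B\setminus b$, so by (β) it is not a $K$-sink of $C'$. By (α) and (β), $A\subseteq C'\cup\mathrm{pa}_K(C')$. Thus $C'$ carries $A$ in $K$. The inclusion $\mathcal S(K)\subseteq\mathcal S(K^+)$ is immediate.

If $K$ is arid and $A=\{t\}$ with $t\notin U$, then $B\subseteq C'=\{t\}$. Hence $C=Z(t)=\{t\}$. ∎

### A.3 Proof of Lemmas 10 and 11

For a target $I$, let $G^I$ be $G$ with a new binary vertex $\sigma$ whose only edges are $\sigma\to v$ for $v\in I$. Its additional dense pairs are the $\{\sigma,v\}$ with $\langle v\rangle\cap I\ne\emptyset$.

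By Definition 2, a pair $(P^0,P^e)$ satisfies the conditions of Definition 6 exactly when it consists of the two conditional laws, given $\sigma$, of a member of $N(G^{I_e})$. Hence the models $N(G^{I_e})$ determine $N_{\mathcal I}(G)$.

*Proof of Lemma 10.* Deleting edges can only shrink $\mathcal S$ and the sets $\langle v\rangle$, so $K$ is $\mathcal I$-maximal. Apply Lemma 9, with $U$ the whole vertex set, to $K^{I_e}\subseteq(K^+)^{I_e}$. Then use (1). ∎

*Proof of Lemma 11.* The new directed edges follow directed paths, so $\widehat G$ is acyclic. For a new edge $a\leftrightarrow b$, the $G$-carrier $C_{\{a,b\}}$ contains both endpoints. Otherwise it would have a single sink, and the pair would already have received a directed edge.

Let $C$ carry $A$ in $\widehat G$. Add $\langle b\rangle_G$ for every $b\in C$, and $C_{\{a,b\}}$ for every new bidirected edge inside $C$. The enlarged set is connected in $G$. The added vertices are not sinks, and every vertex with a $\widehat G$-child in $C$ has a $G$-child in the enlarged set. So that set carries $A$ in $G$.

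Thus $G$ and $\widehat G$ have the same family $\mathcal S$ and the same largest carriers, and $\widehat G$ is maximal. Each $I_e^\dagger$ is closed because $a\in\langle b\rangle$ implies $\langle a\rangle\subseteq\langle b\rangle$.

By (1) and Lemma 10, $G^\dagger$ is maximal and $N(G^\dagger)=N(G)$. In $G^\dagger$, all members of $\langle v\rangle_G\setminus v$ are parents of $v$ and not siblings. Hence $G^\dagger$ is arid. The projection of $G^I$ is $(G^\dagger)^{I^\dagger}$, which gives equivalence with targets.

The projected skeleton is determined by Lemma 7(c). For an arid graph, the family with $P^e=1+\eta x_v$ and all other members equal to $1$ lies in $N_{\mathcal I}$ exactly when $v\in I_e$, for $e\ne0$. So the projected targets are determined too. ∎

### A.4 Proof of Lemma 15

Consider two bow-free subgraphs of an $\mathcal I$-maximal graph that both have its full skeleton. Changing the differing edges one at a time connects them by legal exchanges, by Lemma 10.

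Let $K$ and $K'$ be the graphs before and after the replacement. Their union $K^+$ is acyclic, since new directed edges point to a sink of the ancestral set $U$. Admissibility gives the hypotheses of Lemma 9. Hence $K^+$ is maximal and $\langle t\rangle_{K^+}=\{t\}$ for $t\notin U$. Since the sets $I_e\cap U$ are closed in $K^+[U]$, the graph $K^+$ is $\mathcal I$-maximal. By Lemmas 10 and 11, so is $\widehat{K'}$. The first paragraph applies to both halves of
$$K\subseteq K^+\supseteq K'\subseteq\widehat{K'}\supseteq(K')^\dagger.$$
For $t\notin U$ we have $\langle t\rangle=\{t\}$ in all five graphs. So the projection changes no edge at $t$, and (K3) shows that $q_t$ is unchanged. ∎

### A.5 Proof of Lemma 16

**Peelings.** A *peeling* is a sequence of deletions in $H$, each removing a sink other than $t$ or a district not containing $t$. Let $R$ be the remaining set, $M$ the set of vertices deleted as sinks, and $Q$ the product of the kernels of the deleted districts. The peeling is *complete* if $R=\{t\}$. By aridity, pruning towards $(\{t\},t)$ completes any peeling.

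Let $\widehat P\in N(H)$ have margin $P$ on $V\setminus t$. By (K4), $Q$ depends only on $P$. A deleted sink is not a parent of any district deleted later, so the divisions can all be performed first:
$$q_R^H(\widehat P)=E_M[\widehat P/Q].\tag{3}$$
Suppose $\widehat P=P+\eta x_tm$, with $x_t=\pm1$ and $m$ a function of the other variables. Then $E_M[P/Q]$ and $E_M[m/Q]$ depend only on $x_{R\cup\mathrm{pa}_H(R)}$. For a complete peeling,
$$E_M[P/Q]=1,\qquad q_t^H(\widehat P)=1+\eta x_tE_M[m/Q].\tag{4}$$

**Test functions.** Let $\theta$ be a latent model on $G[V\setminus t]$. Choose a $G$-connected set $D\ni t$, perturbations $\psi$ on $D\setminus t$, and a function $f$ of $x_{\mathrm{pa}_G(t)}$. Call $m=f\,\theta[\psi]$ a *test function*. Lemma 22 with $p_t=1$ and $\psi_t=x_tf$ gives
$$P_\theta+\eta x_tm\in M(G)\subseteq N(H).$$
So far we have not used $q_t^G=q_t^H$. That hypothesis, (K2) and (4) now give, for complete peelings,
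$$E_M[m/Q]=\begin{cases}f,&D=\{t\},\\0,&D\ne\{t\}.\end{cases}\tag{5}$$

**A linear system.** Fix all state spaces and the laws of the latent variables. Let $\theta^\lambda$ replace $p_s$ by $p_s+\lambda\delta$, where $E_s\delta=0$, and write $P=P_\theta$.

Let $\mathcal D$ be the family of connected reachable sets of $H$ that lie in a district deleted by some peeling. For $C\in\mathcal D$, and for each peeling, put
$$\gamma_C=\frac{d}{d\lambda}\Big|_{\lambda=0}\log q_C^H(P_{\theta^\lambda}),\qquad g=\sum_{C\text{ deleted district}}\gamma_C.$$
Each $\gamma_C$ is a function of $x_{C\cup\mathrm{pa}_H(C)}$. These functions satisfy three sets of homogeneous linear conditions.

- **(L1)** For each sink $h$ of $C$, we have $E_h[q_C\gamma_C]=q_{C\setminus h}\sum_{C'}\gamma_{C'}$, where $C'$ ranges over the districts of $C\setminus h$.
- **(L2)** For each peeling, $E_M[Pg/Q]$ depends only on $x_{R\cup\mathrm{pa}_H(R)}$.
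- **(L3)** For each complete peeling and each test function $m$, we have $E_M[mg/Q]=0$.

Condition (L1) is the derivative of Definition 2.

For (L2), the derivative of $E_M[P/Q]$ is $E_M[\theta[\delta]/Q]-E_M[Pg/Q]$. This derivative has the required dependence. So does its first term, because $\theta[\delta]$ is a test function with $D=\{s,t\}$.

For (L3), write $m=f\,\theta[\psi]$. If $s\in D$, then $m=f\,\theta^\lambda[\psi]$. Otherwise
$$m=f\,\theta^\lambda[\psi]-\lambda f\,\theta^\lambda[\psi,\delta],$$
and $D\cup\{s\}$ is connected because $s\leftrightarrow t$. In both cases, (5) applied to $\theta^\lambda$ shows that $E_M[m/Q(P_{\theta^\lambda})]$ is constant in $\lambda$. Differentiating gives (L3).

**The system at the uniform model.** Let $\theta_0$ have all mechanisms equal to $1$, so that all kernels equal $1$. We show that at $\theta_0$ the only family $(\gamma_C)$ satisfying (L1)–(L3) is zero. Carriers refer to $H$ in this argument. First,
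$$[\gamma_C]_A=\begin{cases}[\gamma_{C_A}]_A,&A\in\mathcal S(H)\text{ and }C_A\subseteq C,\\0,&\text{otherwise}.\end{cases}\tag{6}$$
We prove this by induction on $|C|$. If $A\not\subseteq C\cup\mathrm{pa}(C)$, the component vanishes and $C$ contains no carrier of $A$. If $C$ carries $A$, then $C=C_A$ by Lemma 7(a). Otherwise $C$ has a sink $h\notin A$, and (L1) gives $[\gamma_C]_A=\sum_{C'}[\gamma_{C'}]_A$. A carrier of $A$ inside $C$ avoids $h$, so it lies in exactly one $C'$. This proves (6).

For a nonzero solution there is therefore a set $A$ with $C_A\in\mathcal D$ and $\varphi=[\gamma_{C_A}]_A\ne0$. Take a peeling whose last step deletes a district containing $C_A$. No member of $A\subseteq C_A\cup\mathrm{pa}(C_A)$ has been deleted as a sink. Continue by pruning towards $(A\cup\{t\},t)$.

Now $M\cap A=\emptyset$, and exactly one deleted district contains $C_A$. By (6), $[E_Mg]_A=\varphi$. Condition (L2) forces $A\subseteq R\cup\mathrm{pa}(R)$, so $R$ carries $A\cup\{t\}$.

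It follows that $A\cup\{t\}\in\mathcal S(H)=\mathcal S(G)$. By Lemma 22(b), the span of the test functions at $\theta_0$ contains $\Lambda_A$. Complete the peeling, after which we still have $[g]_A=\varphi$. Condition (L3) gives $E_M[\varphi g]=0$. Averaging over the remaining variables gives $E_V[\varphi^2]=0$, a contradiction.

**All latent models.** The argument needs only finitely many choices of $(D,f,\psi)$. With these fixed, the coefficients of the system are continuous in $\theta$. Injectivity of a linear map is an open condition, so $\gamma_C=0$ for all $\theta$ near $\theta_0$ and all $\delta$. Since $\gamma_C$ is rational in the mechanisms, it vanishes for every $\theta$. Integrating along a segment shows that changing $p_s$ preserves $q_C^H$ for all $C\in\mathcal D$.

Finally, let $v\notin S\cup\{t\}$ and prune $V$ towards $(\{v,t\},t)$. If $v$ survived, the pair would be dense and hence adjacent, so $v\to t$. The surviving connected set would then have $t$ as its only sink, contradicting aridity. Thus $v$ is deleted within a district, and $\{v\}\in\mathcal D$. ∎

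### A.6 Proof of Lemma 17

Hypothesis (2) has the following consequence, which also holds with $G$ and $H$ interchanged.

**(∗)** *Let $F$ be guarded. If two latent models on $G[U]$ differ only at one vertex of $F$, their distributions have the same $q_v^H$ for every $v\in U\setminus F$.*

To see this, extend the models by uniform mechanisms and use (K4). For $F=I_e\cap U$, the claim follows from (K2) and $N_{\mathcal I}(G)=N_{\mathcal I}(H)$. For $F=\mathrm{sib}(t)\cap U$, let $W$ be the value of $U$ just before $t$ was removed. This set is still ancestral, with sink $t$, in both graphs. Apply Lemma 16 to $G[W]$ and $H[W]$.

From now on, restrict all graphs to $U$. Let $K$ be the graph being altered, $L$ the other graph, and $K^+$ the graph with both old and new edges. Then $w$ is a sink of $L$.

Let $\kappa$ replace $X_w$ by a function of $X_w$ and $X_{\mathrm{pa}_L(w)}$ that is surjective for each value of the parents. This operation preserves membership in $N(L)$. Indeed, apply it to $q_R$ when $w\in R$, and leave the other kernels unchanged. The coordinate $x_w$ occurs only in the factor of its own district, and no sink of a set containing $w$ is a parent of $w$. So the identities of Definition 2 persist.

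Every latent model on $K^+$ arises by such an operation from a latent model on $K$ with a larger state space at $w$:

- In step 1, let $w$ generate the latent variables of the new edges $w\leftrightarrow b$ and include them in its state. Each $b$ reads them through $w\to b$, and $\kappa$ discards them.
- In step 2(a), let $w$ generate one conditionally independent output for each possible value of $X_p$. Then $\kappa$ selects the output indexed by $X_p$, which is allowed because $p\in\mathrm{pa}_L(w)$.

Both constructions have positive mechanisms. Models that differ at only one vertex give models that differ only at that vertex.

Thus $M(K^+)\subseteq N(L)=N(K)$. By Lemmas 22 and 7(c), every dense pair of $K^+$ is dense in $K$. Hence $K^+$ is maximal.

Suppose that a guarded set $F$ is not closed in $K^+$. Choose $v\notin F$ and $y\in F\cap\langle v\rangle_{K^+}$. Lemma 22 gives two latent models on $K^+$, differing only at $y$, with distributions $1\pm\eta x_v$. By (∗), the corresponding models on $K$ have the same $q_v^L$, and this remains true after applying $\kappa$. But the kernels of $1\pm\eta x_v$ at $v$ are $1\pm\eta x_v$, a contradiction. ∎

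### A.7 Proof of Lemma 18

Restrict both graphs to $U$. They now have the common sink $w$, with the same parents $\Pi$ and the same siblings $S$. We use peelings with $t=w$. By Fact 4 and (K1), it suffices to prove the equality on $M(G)$.

Take a latent model with distribution $\widehat P$. For $s\in S$, write $p_s=\bar p_s+\psi_s$, where $\bar p_s$ averages out the latent variable of the edge $s\leftrightarrow w$. Let $\theta$ be the model on $U\setminus w$ that uses the mechanisms $\bar p_s$, and put $P=P_\theta$. Expand the product and sum over the latent variables at $w$. This gives a finite sum
$$\widehat P=P\,q_w^G(\widehat P)+\sum_jf_j(x_w,x_\Pi)\,m_j.$$
Each $m_j$ has the form $\theta[(\psi_s)_{s\in S'}]$ for a nonempty $S'\subseteq S$, with the latent variables at $w$ held fixed. The margin of $\widehat P$ on $U\setminus w$ is $P$.

No peeling deletes a member of $\Pi$ as a sink. For a complete peeling, (3) and (4) therefore give
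$$q_w^H(\widehat P)=q_w^G(\widehat P)+\sum_jf_j\,E_M[m_j/Q].$$
Each $m_j$ is a test function, so by (4) the value of $E_M[m_j/Q]$ is the same for all complete peelings. It remains to show that this value is zero.

Fix $m=m_j$ and a vertex $s\in S'$. Step 2(b) does not apply, so $K^+=G+(s\to w)$ violates admissibility in one of two ways.

*Case 1: some nonadjacent pair $A$ has a $K^+$-carrier $D$.* Since $D$ does not carry $A$ in $G$, it contains $w$. So $A=\{a,w\}$ for some $a$, and $a\ne s$ by nonadjacency. The only way for $D$ to fail in $G$ is that $s$ is one of its sinks.

*Case 2: some guarded set $F$ is not closed in $K^+$.* Only $\langle w\rangle$ can have changed. So $w\notin F$, and $D=\langle w\rangle_{K^+}$ meets $F$. Aridity of $G$ forces $s\in D$. Put $A=\{w\}$.

In both cases $s\in D\setminus A$, and $D$ carries $A\cup\{s\}$ in $G$.

Give each vertex other than $w$ an additional uniform sign $z_y$, and let the state of $w$ be a uniform sign $z_w$. The construction in Lemma 22(b) gives monomials $\alpha_y$, $y\in D$, whose product is $z_s\prod_{b\in A}z_b$. Each $\alpha_y$ is $z_y$ times a monomial in the signs of the parents of $y$. Remove $z_s$ from $\alpha_s$, and put $\alpha_y=1$ outside $D$.

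On the connected set $D\cup S'$, use the perturbations $\alpha_y\psi_y$ for $y\in S'$. For $y\in D\setminus S'$, use $\alpha_y$ times the mechanism of $y$ in $\theta$, taking that mechanism to be $1$ at $w$. All of these have mean zero in the enlarged state of $y$. Lemma 22(a) yields
$$P^\pm=P\pm\eta\,m\prod_{b\in A}z_b\in M(G)\subseteq N(H).$$
The additional uniform signs do not change the kernels of $P$.

In Case 1, prune $U$ in $H$ towards $(\{a,w\},w)$. Then $a\notin M$. Since the pair is not dense, also $a\notin R\cup\mathrm{pa}_H(R)$. By (3), the function $z_aE_M[m/Q]$ does not depend on $z_a$, so it vanishes. The divisions and averages that complete the peeling keep it zero.

In Case 2, choose the two latent models to differ only at a vertex of $D\cap F$. Since $w\notin F$, property (∗) gives $q_w^H(P^+)=q_w^H(P^-)$. By (4), $E_M[m/Q]=0$. ∎

### A.8 Proof of Theorem 13

*(2 ⇒ 3).* Adjoin a binary vertex $\sigma_e$ with children $I_e$ for every $e\ne0$, as in A.3. For a legal exchange, the enlarged graph with both edges is maximal. By Lemma 9 and Fact 4, the enlarged graphs before and after the exchange have the same Zariski closure.

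The families of Assumption 5 are exactly those obtained from latent models of the enlarged graph by conditioning on no $\sigma_e$ being on, and on each single $\sigma_e$ being on. Conditioning is a rational map, so both graphs give the same polynomial equations.

*(3 ⇒ 1).* Apply Fact 4 to $G^{I_e}$. The pairs $(P^0,P^e)$ allowed by Definition 6 are exactly the positive pairs that satisfy all equations of the pairs generated by latent models. These pairs determine $N_{\mathcal I}(G)$.

*(1 ⇒ 2) and the algorithm.* The initial projection of a bow-free $\mathcal I$-maximal graph is a sequence of legal exchanges, by Lemma 11 and the first paragraph of A.4.

Projection never deletes a directed edge, and it adds one only along an existing directed path. So after step 1, $w$ remains a sink of $U$ in both graphs. Every replacement in step 2 increases $|\mathrm{pa}_G(w)|+|\mathrm{pa}_H(w)|$, so there are at most $2d$ of them. When step 2 ends, the edges at $w$ agree, and by Lemma 15 they never change again.

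If the procedure accepts, it has therefore led both graphs to the same graph by legal exchanges. Exchanges are reversible, so the projected inputs are connected by legal exchanges and are equivalent. There are $O(d^2)$ replacements, each contributing $O(d^2)$ exchanges together with its projection.

If the inputs are equivalent, the initial check passes by Lemma 11, and hypothesis (2) holds for $U=V$. Lemma 17 excludes rejection. Lemma 15 preserves (2) during steps 1 and 2, and Lemma 18 preserves it in step 3. Hence the procedure accepts.

Each projection and admissibility test requires only the carriers of singletons and pairs. By Lemma 7(b), the total running time is polynomial in $d$ and $|\mathcal E|$. ∎

### A.9 Proof of Corollaries 19 and 20

*Corollary 19.* Equivalent pairs have the same divergence by definition. The identities defining $N_{\mathcal I}(G)$ are continuous at positive distributions. By Pinsker's inequality, a positive family therefore has divergence zero exactly when it lies in $N_{\mathcal I}(G)$. This proves the first claim.

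If the models differ, they differ for some pair of environments $(0,e)$. By Fact 4, some pair generated by one graph violates a polynomial equation of the other. With the latent variables fixed, this is a nonzero polynomial in the mechanisms, so it vanishes only on a null set. ∎

*Corollary 20.* A DAG is arid and maximal. Doubling its edge $a\to b$ creates one new connected set, $\{a,b\}$, whose only sink is $b$. The exchange is therefore legal exactly when $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ and every target containing $a$ contains $b$. A legal exchange gives a different equivalent graph.

Suppose that there is no legal exchange and that $(H,\mathcal J)$ is equivalent to $(G,\mathcal I)$. Lemma 11 and Theorem 13 give $\mathcal J^\dagger=\mathcal I$ and $H^\dagger=G$. The graph $\widehat H$ is $\mathcal I$-maximal, so a bow in it would give a legal exchange of $G$. Hence $\widehat H=G$. Then $H\subseteq G$ is a DAG, and so $H=\widehat H=G$. ∎
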